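\documentclass[reprint,aps]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Des}{Des}
\def\wt{\widetilde}
\def\cp{{\cal P}}
\def\cq{{\cal Q}}
\def\cl{{\cal L}}
\def\cn{{\cal N}}
\def\cm{{\cal M}}
\def\ci{{\cal I}}
\def\F{{\mathbb F}_2}
\def\E{{\mathbb E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Maximal superadditivity of private information\\ for channels that output one qubit and a classical message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A channel that outputs one qubit and a classical message has quantum and private capacity at most one. We show that for every $k$ there is such a channel whose private information on $k$ uses is exactly zero and whose quantum capacity is as close to one as desired. More generally, if a channel outputs $b$ qubits and a classical message, one more use can raise the private information by at most $b$. We construct channels that grow at this maximal speed. For any $k<n$ there is one whose coherent, private and locking information on $j\le n$ uses all equal $\max\{0,j-k\}\,b$ to within three bits. The input and the classical message are finite-dimensional, but they depend on the parameters and we place no bound on their size. The mechanism is that arbitrarily many uses of a memoryless channel can share a fixed amount of noise, which no small group of uses can avoid.
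\end{abstract}
\maketitle

How wrong can one be about a quantum channel after optimizing over a fixed number of its uses? It is known that no fixed number gives the exact quantum or private capacity of every channel. One might still hope that many uses give a fair estimate, at least when each of them delivers only a few qubits. Here we show that the error can be the whole quantum output of the channel.

Let $\cn$ be a channel from Alice to Bob, and let Eve hold its environment $E$. Writing $B$ for the output, the coherent, private and locking information of $\cn$ are
\begin{align}
\cq^{(1)}(\cn)&=\max\ H(B)-H(E),\\
\cp^{(1)}(\cn)&=\sup\ I(X;B)-I(X;E),\\
\cl^{(1)}(\cn)&=\sup\ I(X;B)-I_{\rm acc}(X;E).
\end{align}
The first optimization is over input states and the other two are over input ensembles with a classical label $X$. The accessible information $I_{\rm acc}$ is the largest mutual information that Eve can obtain by a measurement. Logarithms are in base two. We abbreviate $\cq_k=\cq^{(1)}(\cn^{\otimes k})$, and define $\cp_k$ and $\cl_k$ in the same way. Then $\cq_k\le\cp_k\le\cl_k$, and the quantum and private capacities are~\cite{LSD,CWY}
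\begin{equation}
\cq(\cn)=\sup_k\frac{\cq_k}{k},\qquad \cp(\cn)=\sup_k\frac{\cp_k}{k}.
\end{equation}
The same regularization of $\cl_k$ bounds the locking capacities from above~\cite{Guha}.

The first examples of superadditivity of the coherent and private information were small in size~\cite{DSS,SRS}. Large violations for two uses came later~\cite{Li,Rocket}. Cubitt {\it et al.} showed that for every $k$ there is a channel with $\cq_k=0$ and positive quantum capacity~\cite{Cubitt}. Elkouss and Strelchuk found, for every $n$, a channel with $\cp_k/k<\cq_{k+1}/(k+1)$ for all $k<n$~\cite{ES} (see also~\cite{Singh}). Their channel outputs a classical description of some random unitaries together with $b$ qubits, where $b$ is of order $n^3$. The rates that they exhibit are below $b/n$.

Several recent results go further. The private capacity can be superactivated~\cite{ZhuWang,UHE}. No fixed number of uses attains it for all weakly depolarizing qubit channels, although there the gap vanishes with the noise~\cite{LowNoise}. The two-use violation of additivity of the Holevo information can be a constant fraction of the number of output qubits~\cite{Wang}. When the dimensions are allowed to grow, no algorithm approximates the quantum capacity to within one qubit~\cite{Xiao}. These results leave open how large a part of the quantum output can be hidden from $k$ uses.

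To state the question precisely, let $\ci_b$ be the set of channels of the form
\begin{equation}\label{eq:class}
\cn(\rho)=\sum_y\ketbra{y}{y}^Y\otimes\cn_y(\rho)^B ,
\end{equation}
where the maps $\cn_y$ are completely positive and $B$ consists of $b$ qubits. From now on Bob's system is $YB$. The input $A$ and the classical register $Y$ may have any finite size. Every channel in $\ci_b$ obeys $\cq\le\cp\le b$ and, by Lemma~\ref{lem:ceiling} below,
\begin{equation}\label{eq:ceiling}
\cq_j\le\cp_j\le\cp_k+(j-k)\,b\qquad(j\ge k).
\end{equation}
We prove that the first bound cannot be improved even when $\cp_k=0$, and that the second is tight up to an absolute constant.

\begin{theorem}\label{thm:zero}
For all integers $b,k\ge1$ and every $\epsilon>0$ there is a channel $\cn\in\ci_b$ with
\begin{equation}
\cp^{(1)}(\cn^{\otimes k})=0\qquad\text{and}\qquad\cq(\cn)\ge b-\epsilon .
\end{equation}
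\end{theorem}

\begin{theorem}\label{thm:ramp}
For all integers $b\ge1$, $n\ge2$ and $1\le\kappa\le nb$ there is a channel $\cn\in\ci_b$ such that, for $1\le j\le n$,
\begin{align}
\cq_j&\ge jb-\kappa-2^{-\kappa},\label{eq:lower}\\
\cp_j\le\cl_j&\le
\begin{cases}
3\cdot2^{jb-\kappa}&\text{if } jb\le\kappa,\\
jb-\kappa+3&\text{if } jb>\kappa.
\end{cases}\label{eq:upper}
\end{align}
\end{theorem}

With $\kappa=kb$, the first $k$ uses carry at most three private bits, while $j$ uses have coherent information at least $(j-k)b-1/2$ for every $k<j\le n$. With $\kappa=b$ we obtain, for all $k<n$,
\begin{equation}\label{eq:interleave}
\frac{\cq_{k+1}}{k+1}-\frac{\cl_k}{k}\ge\frac{b}{k(k+1)}-\frac4k .
\end{equation}
For $b>4n$ this is the interleaving of Ref.~\cite{ES}. The leading terms now add up to $(1-1/n)b$, which is the most that~\eqref{eq:ceiling} allows. It also gives the superadditivity of the locking information, which in Ref.~\cite{ES} was conditional on a conjecture.

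We begin with the proof of~\eqref{eq:ceiling}. It is a bound on the potential capacities of Winter and Yang~\cite{WinterYang}, and we include a direct argument. We need the following identity. Let $R'$ purify a state on $BB'$, and let $Z$ be the result of measuring $B$ in an orthonormal basis. Since $B'R'$ is pure given $Z$,
\begin{equation}\label{eq:measure}
H(BB')=H(R')=H(B'|Z)+I(Z;R').
\end{equation}

\begin{lemma}\label{lem:ceiling}
For $\cn\in\ci_b$ and any channel $\cm$, we have $\cq^{(1)}(\cn\otimes\cm)\le b+\cq^{(1)}(\cm)$ and $\cp^{(1)}(\cn\otimes\cm)\le b+\cp^{(1)}(\cm)$.
\end{lemma}
\begin{proof}
Let $B'$ and $E'$ be the output and environment of $\cm$, and let $R$ purify the input. The coherent information is the average over $y$ of $H(BB')-H(RBB')$, which is at most $b-H(RB|B')$. By concavity of the conditional entropy, $-H(RB|B')\le\cq^{(1)}(\cm)$.

Eve can read a copy of $Y$ from the environment of $\cn$. So the private information of an ensemble is at most $I(X;BB'|Y)-I(X;E'|Y)$. Fix $y$. Equation~\eqref{eq:measure}, with a purifying system that contains $E'$, gives $H(BB'|X)\ge H(B'|XZ)+I(Z;E'|X)$. Together with $H(BB')\le b+H(B')$, this yields
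\[
I(X;BB')-I(X;E')\le b+I(XZ;B')-I(XZ;E').
\]
The pair $XZ$ labels an input ensemble for $\cm$, so the right-hand side is at most $b+\cp^{(1)}(\cm)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\textbf{Main construction: relay channel.}
Each use of our channel encrypts $b$ qubits with a random Pauli operator. It announces information about the key only after adding to it the result of a random measurement on $m$ further input qubits. As in the rocket channel~\cite{Rocket}, Alice does not know the basis in advance. Only $m-\kappa$ bits of the result are used, and these look uniform to anyone who holds many fewer than $\kappa$ qubits~\cite{BFW}. The price is $\kappa$ bits of noise.

We arrange for $n$ uses to pay this price once. Alice connects them in a chain of gate teleportations~\cite{GC}, so that together they perform a single random measurement on a single system. The difficulty is that what each use should announce then depends on the random choices of all the others. Each use therefore announces a table with one entry for each possibility. The entries are masked, in the manner of private simultaneous messages~\cite{FKN}, so that only one of them is of any use to Bob. The masks have to come from Alice's input, and she must not be able to rig them. We first describe the device that produces them.

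Let $[T]=\{1,\dots,T\}$. A {\it row device} on a register $F$ is a family of measurements, one for each setting $\theta\in[T]$. The outcome of each is a row $x=(x_1,\dots,x_T)$ of strings $x_t\in\F^w$. Given a state $\rho^{FV}$, we write $\rho_\theta$ for the joint state of the outcome and $V$ after measurement $\theta$.

A {\it strategy} is a pair $\xi=(c,f)$ with $c\in[T]$ and $f:[T]\to\F^w$. Let $\mu_{\xi,\theta}$ be the distribution of rows in which $x_c=f(\theta)$ and the other strings are uniform and independent. We call the device {\it $d$-classical} if, for every $V$ of dimension $|V|\le d$ and every state $\rho^{FV}$, there are probabilities $p_\xi$ and states $\rho_\xi^V$ such that
\begin{equation}\label{eq:classical}
\E_\theta\Big\|\rho_\theta-\sum_\xi p_\xi\,\mu_{\xi,\theta}\otimes\rho_\xi^V\Big\|_1\le\frac{6}{\sqrt T}.
\end{equation}
Here $\theta$ is uniform, and $p_\xi$ and $\rho_\xi^V$ do not depend on it. In words, Alice controls only one position of the row, and she has to choose it before the setting is drawn.

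\begin{lemma}\label{lem:rows}
For all integers $T\ge2$ and $w,d\ge1$ there are two $d$-classical row devices, on registers $F$ and $F'$ of the same finite dimension, with the following property. On the maximally entangled state $\Phi^{FF'}$, and for all settings $\theta,\theta'$, their outcomes $x,x'$ satisfy $x_{\theta'}=x'_\theta$ with certainty.
\end{lemma}

The proof is in the Appendix. The lemma may be viewed as a two-sided relative of oblivious transfer in the bounded quantum storage model~\cite{DFRSS}. It is essential for us that the error in~\eqref{eq:classical} does not depend on $w$, because $w$ will be much larger than $T$.

We now fix $b,n,\kappa$ as in Theorem~\ref{thm:ramp} and put
\begin{equation}
m=2nb,\qquad r=m-\kappa .
\end{equation}
Hermitian Pauli operators are labelled by binary vectors, with $P_vP_{v'}=(-1)^{[v,v']}P_{v'}P_v$. A bar denotes complex conjugation. A Bell measurement on two $m$-qubit registers has outcome $u\in\F^{2m}$ when every $P_v\otimes\bar P_v$ takes the value $(-1)^{[u,v]}$.

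Let $C_1,\dots,C_T$ list the $m$-qubit Clifford unitaries, up to phase, each equally often. The number $T$ will be taken large in terms of $b,n,\kappa$ only. Define the symplectic map $M_\theta$ by $C_\theta^\dagger P_vC_\theta=\pm P_{M_\theta v}$. If $v\ne0$ and $\theta$ is uniform, then $M_\theta v$ is uniform among the nonzero vectors.

For $\vartheta\in[T]^n$ and $h\in\F^r$ we define labels $v_n,\dots,v_0\in\F^{2m}$. The label $v_n$ is that of the Pauli operator $\mathsf Z^{h_1}\otimes\dots\otimes\mathsf Z^{h_r}\otimes I$, and
\begin{equation}\label{eq:labels}
v_{i-1}=M_{\vartheta_i}v_i .
\end{equation}
Split the $m$ qubits into $n$ blocks of size $b$ and a last block of size $nb$. Let $\beta_i\in\F^{2b}$ be the part of $v_0$ on block $i$. All these labels are linear in $h$, and $v_i\neq0$ if $h\ne0$. Note that $v_i$ {\it does not depend on} $\vartheta_i$. For $u\in\F^{2m}$ and $a\in\F^{2b}$, the {\it share} $s_i(\vartheta;u,a)\in\F^r$ is defined by
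\begin{equation}\label{eq:share}
h\cdot s_i(\vartheta;u,a)=[u,v_i]+[a,\beta_i]\quad\text{for all }h .
\end{equation}

Set $w=rT^n$, and view a string $x_t\in\F^w$ as a list of $r$-bit blocks $x_t[\vartheta]$ indexed by $\vartheta\in[T]^n$. For each pair $\{i,l\}\subset[n]$ we take two devices from Lemma~\ref{lem:rows}, on registers $F_{il}$ and $F_{li}$. We choose these one pair at a time. For each pair, $d$ is $2^{2m+nb}$ times the total dimension of the device registers chosen before it.

The component channel $\cn_{[i]}$, for $i\in[n]$, has as inputs two $m$-qubit registers $L$ and $L'$, a $b$-qubit register $B$, and the registers $F_{il}$ with $l\ne i$. It acts as follows.
\begin{enumerate}
\item Draw $\theta\in[T]$ and $a\in\F^{2b}$ uniformly and independently.
\item Apply $P_a$ to $B$ and send $B$ to Bob.
\item Apply $C_\theta$ to $L$ and perform a Bell measurement on $LL'$, with outcome $u$.
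\item Measure each $F_{il}$ with setting $\theta$, obtaining a row $x^l$.
\item Send to Bob, as the message $Y$, the setting $\theta$ and the table
\begin{equation}\label{eq:table}
y[\vartheta]=s_i(\vartheta;u,a)+\sum_{l\ne i}x^l_{\vartheta_l}[\vartheta],
\end{equation}
where $\vartheta$ runs over all tuples with $\vartheta_i=\theta$.
\end{enumerate}
We index the table by the other $n-1$ coordinates of $\vartheta$, so all components have the same output space. The {\it relay channel} $\cn\in\ci_b$ is a switch between them. Its input is the direct sum of their inputs. It measures the index $i$, applies $\cn_{[i]}$, and discards $i$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\textbf{Upper bound.}
We first study one use in the presence of a small quantum system $W$. This will be enough, because the classical outputs of the other uses can be removed by conditioning. We write $\tau$ for a maximally mixed state and $D$ for the relative entropy.

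\begin{lemma}\label{lem:single}
Let $T$ be large enough in terms of $b,n,\kappa$. Let $|W|\le2^{(n-1)b}$ and put $q=2^{b-\kappa}|W|$. For every input $\rho^{AW}$, the output $\sigma^{YBW}$ of the relay channel satisfies
\begin{align}
H(B|YW)_\sigma&\ge b-\log(1+q)-\frac{2^{-\kappa}}{10n},\label{eq:entropy}\\
\|\sigma-\tau^{YB}\otimes\rho^W\|_1&\le2\sqrt q .\label{eq:trace}
\end{align}
\end{lemma}
\begin{proof}
Both inequalities are preserved under mixtures, so we may fix the component $i$.

Apply~\eqref{eq:classical} to the device of $\cn_{[i]}$ that was chosen last, taking for $V$ all the other input registers together with $W$. Our choice of $d$ permits this. The states $\rho^V_\xi$ do not depend on $\theta$, so for each of them we may apply~\eqref{eq:classical} to the previous device, and so on. It follows that $\sigma$ is within $\zeta=6n/\sqrt T$, in trace norm, of a mixture of {\it ideal outputs}. In an ideal output, the rows $x^l$ are drawn independently from fixed strategies $(c_l,f_l)$, and $LL'BW$ starts in a state $\omega$ that does not depend on $\theta$. We claim that each ideal output $\sigma'$ obeys
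\begin{equation}\label{eq:ideal}
D(\sigma'\|\tau^{YB}\otimes\omega^W)\le\log(1+q).
\end{equation}

Let $\vartheta^*$ have coordinates $\vartheta_i^*=\theta$ and $\vartheta^*_l=c_l$ for $l\neq i$. Any other entry of the table contains a block $x^l_{\vartheta_l}[\vartheta]$ with $\vartheta_l\ne c_l$. This block is uniform and occurs in no other entry. All such entries are therefore jointly uniform and independent of the rest of the output, and we can drop them from~\eqref{eq:ideal}. The mask of the remaining entry is a function of $\theta$, and subtracting it does not change~\eqref{eq:ideal} either. We are left with $\theta$ and $y=s_i(\vartheta^*;u,a)$. For $\vartheta=\vartheta^*$ the label $v=v_i$ does not depend on $\theta$, although $\beta=\beta_i$ may.

Let $\sigma_{\theta,y}$ be the subnormalized state of $BW$ for the outcome $y$, given $\theta$. Restrict $W$ to the support of $\omega^W$, and write $\wt O=(\omega^W)^{-1/4}O(\omega^W)^{-1/4}$. The relative entropy is at most the sandwiched R\'enyi divergence of order two~\cite{Renyi}. The latter equals $\log\Gamma$, where
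\begin{align}
\Gamma&=2^{r+b}\,\E_\theta\sum_y\|\wt\sigma_{\theta,y}\|_2^2\nonumber\\
&=\E_\theta\sum_{h,\gamma}\Big\|\sum_y(-1)^{h\cdot y}\tr_B[P_\gamma\wt\sigma_{\theta,y}]\Big\|_2^2\nonumber\\
&=\sum_h\E_\theta\big\|\tr_{LL'B}[(P_{M_\theta v}\otimes\bar P_v\otimes P_\beta)\,\wt\omega]\big\|_2^2 .\label{eq:gamma}
\end{align}
The second line is Parseval's identity for the characters of $\F^r$ and the Pauli operators on $B$. The third follows from~\eqref{eq:share}: the sum over $u$ produces the observable $\pm P_{M_\theta v}\otimes\bar P_v$, and the average of $(-1)^{[a,\beta+\gamma]}$ over $a$ forces $\gamma=\beta$.

The term $h=0$ equals $\tr\omega^W=1$. For $h\ne0$ let $O_h=\tr_{L'}[\bar P_v\wt\omega]$. We average over $M_\theta v$ and bound the term with $P_\beta$ by the sum over all Pauli operators on $B$. The contribution of $h$ is then at most
\[
\frac{1}{4^m-1}\sum_{v',\gamma}\big\|\tr_{LB}[(P_{v'}\otimes P_\gamma)O_h]\big\|_2^2=\frac{2^{m+b}\|O_h\|_2^2}{4^m-1}.
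\]
Both operators $\wt\omega^{LBW}\pm O_h$ are positive, so their product has nonnegative trace. Using also $\omega^{LBW}\le I$, we get
\begin{align*}
\|O_h\|_2^2&\le\|\wt\omega^{LBW}\|_2^2\\
&\le\tr\big[(\omega^W)^{-1/2}\omega^{LBW}(\omega^W)^{-1/2}\big]\le|W| .
\end{align*}
Since $(2^r-1)/(4^m-1)\le2^{r-2m}$, we conclude that $\Gamma\le1+2^{r-m+b}|W|=1+q$. This proves~\eqref{eq:ideal}.

The left-hand side of~\eqref{eq:ideal} is at least $b-H(B|YW)_{\sigma'}$. Pinsker's inequality gives $\|\sigma'-\tau\otimes\omega^W\|_1\le\sqrt{2q}$. Both bounds pass to the mixture of ideal outputs. Returning from the mixture to $\sigma$ costs at most $2\zeta$ in~\eqref{eq:trace}. In~\eqref{eq:entropy} it costs an amount that depends only on $\zeta$ and $b$ and vanishes as $\zeta\to0$, by the Alicki--Fannes inequality~\cite{AF}. In particular the size of $Y$ does not enter. As $q\ge2^{b-\kappa}$, a sufficiently large $T$ gives both claims.
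\end{proof}

We can now prove~\eqref{eq:upper}. Eve can measure her copy of $Y^j=Y_1\dots Y_j$, so
\begin{equation}\label{eq:lockbound}
\cl_j\le\sup I(X;B^j|Y^j)\le jb-\min H(B^j|Y^j),
\end{equation}
where the minimum is over all inputs to $\cn^{\otimes j}$. Take any $k\le j$, and let $Z$ be the result of measuring $B_{k+1}\dots B_j$ in an orthonormal basis. Then
\begin{align}
H(B^j|Y^j)&\ge H(B^k|Y^jZ)=\sum_{i=1}^kH(B_i|Y^jZB^{i-1})\nonumber\\
&\ge kb-\sum_{i=1}^k\log(1+2^{ib-\kappa})-\frac{2^{-\kappa}}{10}.\label{eq:chain}
\end{align}
The first inequality follows from~\eqref{eq:measure}. For the second, condition on $Z$ and on all $Y_l$ with $l\ne i$. This prepares a state of the $i$-th input and $W=B^{i-1}$, to which~\eqref{eq:entropy} applies.

If $jb\le\kappa$, take $k=j$. The sum of logarithms is at most $(2\log e)\,2^{jb-\kappa}$, so $\cl_j\le3\cdot2^{jb-\kappa}$. If $jb>\kappa$, take $k=\lceil\kappa/b\rceil$. The last logarithm is at most $kb-\kappa+1$, and the others add up to at most $\log e$. Hence $H(B^j|Y^j)\ge\kappa-3$ and $\cl_j\le jb-\kappa+3$.

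%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\textbf{Maximal superadditivity.}
We next give an input for $n$ uses. Alice selects the component $\cn_{[i]}$ on the $i$-th use and keeps a reference $R$ of $nb$ qubits. She prepares the pure state
\begin{equation}\label{eq:state}
\Phi^{L_1:B^nR}\otimes\bigotimes_{i<n}\Phi^{L_i':L_{i+1}}\otimes\ketbra00^{L_n'}\otimes\bigotimes_{i<l}\Phi^{F_{il}:F_{li}},
\end{equation}
where each $\Phi$ is maximally entangled across the colon.

\textbf{Proof of Theorem~\ref{thm:ramp}.}
It remains to prove~\eqref{eq:lower}. Let $\vartheta=(\theta_1,\dots,\theta_n)$ be the settings drawn by the $n$ uses. Bob knows $\vartheta$, and every table $y_i$ has an entry for it. By Lemma~\ref{lem:rows}, the block that use $i$ takes from $F_{il}$ for this entry equals the block that use $l$ takes from $F_{li}$. The masks thus cancel in pairs, and Bob can compute
\begin{equation}
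z=\sum_iy_i[\vartheta]=\sum_is_i(\vartheta;u_i,a_i).
\end{equation}
He keeps only $\vartheta$, $z$ and $B^n$, which cannot increase the coherent information.

For each $h$, the state~\eqref{eq:state} is fixed by
\begin{equation}
\bar P_{v_0}^{B^nR}\otimes\bigotimes_{i=1}^n\Big(P_{v_{i-1}}^{L_i}\otimes\bar P_{v_i}^{L_i'}\Big).
\end{equation}
By~\eqref{eq:labels}, use $i$ measures the $i$-th bracket and finds the value $\pm(-1)^{[u_i,v_i]}$. This leaves $B^nR$ in an eigenspace of $P_{v_0}$. The encryptions multiply the eigenvalue by $(-1)^{\sum_i[a_i,\beta_i]}$. By~\eqref{eq:share}, the final eigenvalue is $\pm(-1)^{h\cdot z}$, with a sign that depends only on $\vartheta$ and $h$.

Fix $\vartheta$. As $h$ varies, the operators $P_{v_0}$ are generated, up to sign, by $r$ independent commuting Pauli operators. Their $2^r$ joint eigenspaces are orthogonal, have dimension $2^\kappa$, and are labelled by $z$. Averaged over $z$, the state of $B^nR$ is maximally mixed. Given $z$, it is therefore maximally mixed on the corresponding eigenspace, and its entropy is $\kappa$.

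The marginal of this stabilizer state on $B^n$ has entropy $nb-g$, where $2^g$ is the number of $h$ for which $v_0$ vanishes on $R$. For $h\ne0$ and uniform $\vartheta$, the label $v_0$ is uniform among the nonzero vectors. Hence
\begin{equation}
\E\,g\le\E\,(2^g-1)=(2^r-1)\frac{4^{nb}-1}{4^m-1}\le2^{-\kappa}.
\end{equation}
The coherent information of~\eqref{eq:state} is thus at least $nb-\kappa-2^{-\kappa}$. This is~\eqref{eq:lower} for $j=n$. For $j<n$, Lemma~\ref{lem:ceiling} gives $\cq_j\ge\cq_n-(n-j)b$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\textbf{Vanishing of $\cp^{(1)}$.}
To pass from small private information to none, we let Eve receive the whole input with a small probability. We use the following contraction bound of Hirche and Tomamichel~\cite{HT}. If a channel $\cm$ satisfies $\frac12\|\cm(\rho)-\cm(\sigma)\|_1\le\eta$ for all states $\rho,\sigma$, then
\begin{equation}\label{eq:contraction}
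D(\cm(\rho)\|\cm(\sigma))\le\eta\,D(\rho\|\sigma).
\end{equation}
Indeed, Frenkel's formula~\cite{Frenkel,HT} writes $D(\rho\|\sigma)$ as an integral, with positive weights, of $\tr(\rho-\gamma\sigma)_+$ and $\tr(\sigma-\gamma\rho)_+$ over $\gamma\ge1$. If $s=\tr(\rho-\gamma\sigma)_+$, then $\rho-\gamma\sigma\le s(\rho'-\sigma')$ for some states $\rho',\sigma'$. So $\cm$ shrinks each of these terms by a factor $\eta$ or better.

\textbf{Proof of Theorem~\ref{thm:zero}.}
Put $\delta=n^{-2}$ and $\kappa=kb+6+\lceil4k\log n\rceil$, with $n>k$ so large that $\kappa\le nb$. Let $\cn$ be the relay channel with these parameters. Define $\cn'\in\ci_b$ as follows. With probability $1-\delta$ it applies $\cn$. With probability $\delta$ it writes a new erasure symbol in $Y$ and outputs a fixed state on $B$.

Take any input to $\cn^{\otimes k}$, and let $\sigma_i$ be the output of the first $i$ uses. We condition on $Y^{i-1}$ and apply~\eqref{eq:trace} with $W=B^{i-1}$. This gives $\|\sigma_i-\sigma_{i-1}\otimes\tau\|_1\le2\cdot2^{(ib-\kappa)/2}$. Summing over $i$,
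\begin{equation}
\|\sigma_k-\tau^{\otimes k}\|_1\le8\cdot2^{(kb-\kappa)/2}\le\delta^k .
\end{equation}
So~\eqref{eq:contraction} holds for $\cn^{\otimes k}$ with $\eta=\delta^k$. The channel $\cn'$ is obtained by processing the output of $\cn$. Hence every input ensemble for $\cn'^{\otimes k}$ satisfies
\begin{equation}
I(X;Y^kB^k)\le\delta^kI(X;A^k).
\end{equation}
Eve knows which uses were erased, and this pattern is independent of $X$. With probability $\delta^k$ all of them are erased and she holds the whole input. Therefore $I(X;E^k)\ge\delta^kI(X;A^k)$, and $\cp^{(1)}(\cn'^{\otimes k})=0$.

Now send~\eqref{eq:state} through $\cn'^{\otimes n}$. The coherent information is an average over erasure patterns. For each pattern it lies in $[-nb,nb]$, since $R$ has $nb$ qubits. An erasure occurs with probability at most $n\delta=1/n$, so erasures cost at most $2b$ in total. We obtain
\begin{equation}
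\cq(\cn')\ge b-\frac{\kappa+1+2b}{n},
\end{equation}
which exceeds $b-\epsilon$ for large $n$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\textbf{Discussion.}
We have determined the largest possible error of the $k$-letter private information on channels that output $b$ qubits and a classical message. For all $b$ and $k$,
\begin{equation}
\sup_{\cn\in\ci_b}\Big[\cq(\cn)-\frac1k\cp^{(1)}(\cn^{\otimes k})\Big]=b ,
\end{equation}
and the same holds with $\cp(\cn)$ in place of $\cq(\cn)$. The worst case does not improve at all as $k$ grows. For $b=1$, a channel with no private information on $k$ uses can be almost as good as a noiseless qubit.

The unrestricted classical register is an essential part of our construction. The message has $rT^{n-1}+\log T$ bits, and the proof of Lemma~\ref{lem:rows} gives no explicit bound on the input dimension. We make no claim of optimality relative to the input dimension or to the total dimension of $YB$. Nor do we bound the Holevo information, to which rare events in the long message can contribute.

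Two questions remain. How short can the message be in Theorem~\ref{thm:zero}, for given $k$ and $\epsilon$? And can a single channel in $\ci_1$ have zero private information on one use and quantum capacity exactly one?

\appendix
\section{Proof of Lemma~\ref{lem:rows}}

We first build the device in the regular representation of a group, and then pass to finite dimensions by strong convergence. This two-step method was used for the minimum output entropy by Collins~\cite{Collins}, with free groups, and by Wang~\cite{Wang}, with their products. We need a different group.

{\it The group.}
Place $w$ involutions $e_{s,t,\alpha}$, $\alpha\in[w]$, in each cell $(s,t)$ of a $T\times T$ array. Let $G$ be the right-angled Coxeter group that they generate, in which two generators commute exactly when they lie in the same row or in the same column. Let $G_s$ be the subgroup generated by row $s$, and $G_{s,t}$ the subgroup generated by the cell $(s,t)$.

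A unitary representation $\pi$ of $G$ on $F$ defines a row device. On setting $\theta$ it measures the commuting observables $\pi(e_{\theta,t,\alpha})$, and records their values as $(-1)^{x_{t,\alpha}}$. By Fourier inversion, $\rho_\theta$ is a linear function of the operators $\tr_F[\pi(a)\rho]$ with $a\in G_\theta$.

For $g\in G$ let $|g|$ be the word length, and let $\Des(g)$ be the set of generators $e$ with $|eg|<|g|$. We use two standard facts~\cite{Davis}.
\begin{enumerate}
\item[(i)] The set $\Des(g)$ generates a finite group. In a right-angled group this means that its elements commute.
\item[(ii)] Let $J$ be a set of generators. Each coset $\langle J\rangle g$ has a unique shortest element $g_0$, and $|ag_0|=|a|+|g_0|$ for all $a\in\langle J\rangle$. If the elements of $J$ commute, it follows that $\Des(ag_0)\cap J$ is the set of generators that occur in the reduced word for $a$.
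\end{enumerate}

Let $\Delta(g)$ be the set of cells that meet $\Des(g)$. By (i), any two of these cells share a row or a column. So $\Delta(g)$ lies in a single row or in a single column. Put $c(g)=t$ if $\Delta(g)$ has at least two cells and lies in column $t$. Otherwise put $c(g)=0$; in this case $\Delta(g)$ lies in a single row.

We call $g$ {\it good for $\theta$} in two cases: if $c(g)=0$ and $\Delta(g)$ does not meet row $\theta$, or if $c(g)\ne0$ and $\Delta(g)$ has at least two cells outside row $\theta$. Every $g$ is good for all but at most two values of $\theta$.

Suppose that $g$ is good for $\theta$, and write $g=ag_0$ with $g_0$ the shortest element of $G_\theta g$. We claim that
\begin{equation}\label{eq:good}
c(g_0)=c(g)\qquad\text{and}\qquad a\in G_{\theta,c(g)},
\end{equation}
where $G_{\theta,0}=\{1\}$. The second statement follows from (ii) for row $\theta$. If $c(g)=0$, it gives $g_0=g$. If $c(g)=t\ne0$, then (ii) for column $t$ shows that multiplication by $a\in G_{\theta,t}$ does not change the descents in the other cells of that column. At least two such cells belong to $\Delta(g)$, so $c(g_0)=t$.

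{\it The regular representation.}
Let $\lambda$ be the left regular representation on $F=\ell^2(G)$. Let $\Pi_t$ project onto the span of the $|g\rangle$ with $c(g)=t$. Let $\Lambda_\theta$ project onto the span of those that are good for $\theta$. Then
\begin{equation}\label{eq:mostlygood}
\E_\theta(I-\Lambda_\theta)\le\frac2T\,I .
\end{equation}

We compare the device of $\lambda$ with the following simulation. Measure $\{\Pi_t\}_{t=0}^T$. If the outcome is $t\neq0$, measure all the generators of column $t$, which commute. Let $f(s)$ be the string found in the cell $(s,t)$, and put $\xi=(t,f)$. If the outcome is $0$, put $\xi=(1,f)$ with a uniformly random $f$. Only now read the setting $\theta$, and draw a row from $\mu_{\xi,\theta}$. The output of the simulation has the form required in~\eqref{eq:classical}.

At $a=1$, both procedures have the Fourier coefficient $\tr_F\rho$. Let $a\in G_\theta$ with $a\ne1$. The device has the coefficient $\tr_F[\lambda(a)\rho]$. The simulation has $\tr_F[K_a\rho]$, where $K_a=\Pi_t\lambda(a)\Pi_t$ if $a\in G_{\theta,t}$ for some $t$, and $K_a=0$ otherwise. Suppose that $g$ and $ag$ are both good for $\theta$. They have the same $g_0$, so~\eqref{eq:good} gives $c(g)=c(ag)$ and $a\in G_{\theta,c(g)}$. Therefore
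\begin{equation}
\Lambda_\theta\lambda(a)\Lambda_\theta=\Lambda_\theta K_a\Lambda_\theta ,
\end{equation}
and on setting $\theta$ the two procedures agree exactly on the input $\Lambda_\theta\rho\Lambda_\theta$.

The gentle measurement lemma gives $\|\rho-\Lambda_\theta\rho\Lambda_\theta\|_1\le2\sqrt{\tr[(I-\Lambda_\theta)\rho]}$. Both procedures are channels. By~\eqref{eq:mostlygood} and the concavity of the square root, the average trace-norm distance between their outputs is at most
\begin{equation}\label{eq:regular}
4\sqrt{2/T}<6/\sqrt T .
\end{equation}

{\it Finite dimensions.}
Magee and Thomas~\cite[Corollary~1.2]{MT} proved that every finitely generated Coxeter group has finite-dimensional unitary representations $\pi_\nu$ such that
\begin{equation}\label{eq:strong}
\lim_{\nu\to\infty}\|\pi_\nu(z)\|=\|\lambda(z)\|\quad\text{for all }z\in\mathbb C[G].
\end{equation}
We show that, for any such sequence, the device of $\pi_\nu$ is $d$-classical for all large $\nu$. It is enough to treat $V=\mathbb C^d$, since a smaller system can be embedded in it and recovered by a channel.

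Suppose that for infinitely many $\nu$ some state $\rho_\nu$ admits no approximation as in~\eqref{eq:classical}. Let $\mathbb M_d$ be the algebra of $d\times d$ matrices, and define functionals on $\mathbb C[G]\otimes\mathbb M_d$ by $\varphi_\nu(g\otimes O)=\tr[(\pi_\nu(g)\otimes O)\rho_\nu]$. A subsequence converges pointwise to a positive unital functional $\varphi$. For a matrix $z=(z_{ij})$ over $\mathbb C[G]$, Eq.~\eqref{eq:strong} gives
\begin{equation}
|\varphi(z)|\le\sum_{i,j}\|\lambda(z_{ij})\|\le d^2\|(\lambda\otimes{\rm id})(z)\| .
\end{equation}
So $\varphi$ extends by continuity to a state on the $C^*$-algebra generated by $\lambda(G)\otimes\mathbb M_d$. Every state on a $C^*$-algebra of operators is a pointwise limit of convex combinations of vector states~\cite{Dixmier}. Thus $\varphi$ is a pointwise limit of density operators on $\ell^2(G)\otimes\mathbb C^d$.

Consider the minimum of the left-hand side of~\eqref{eq:classical} over all $p_\xi$ and $\rho_\xi^V$. It is the distance from $(\rho_\theta)_{\theta}$ to a fixed set in a finite-dimensional space. Hence it is a continuous function of the finitely many numbers $\varphi(a\otimes\ketbra ij)$ with $a\in\bigcup_\theta G_\theta$. Its value at $\varphi$ is at most $4\sqrt{2/T}$ by~\eqref{eq:regular}, and at least $6/\sqrt T$ by the choice of the $\rho_\nu$. This is a contradiction.

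{\it The second device.}
Define $\pi'_\nu(e_{s,t,\alpha})=\overline{\pi_\nu(e_{t,s,\alpha})}$. Transposing the array is an automorphism of $G$. Neither this automorphism nor complex conjugation of the coefficients changes $\|\lambda(z)\|$. So the $\pi'_\nu$ also satisfy~\eqref{eq:strong}, and for large $\nu$ both devices are $d$-classical.

On settings $\theta$ and $\theta'$, the bit $x_{\theta',\alpha}$ comes from measuring $U=\pi_\nu(e_{\theta,\theta',\alpha})$. The bit $x'_{\theta,\alpha}$ comes from measuring $\pi'_\nu(e_{\theta',\theta,\alpha})=\bar U$. Since $U\otimes\bar U$ fixes the maximally entangled state, the two bits are equal. \qed

\end{document}
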